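# Two Colluders Can Profit from Every Finite-Variance Self-Verifying Mechanism for Costly Gaussian Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A centre that buys costly estimates of a quantity it never observes must score the suppliers against one another. Papakonstantinou et al. (2011) designed such a *self-verifying* mechanism for Gaussian estimates and left its resistance to collusion open. We show that no mechanism of this kind is collusion-proof. For any number of risk-neutral agents and any Gaussian prior, every incentive compatible mechanism with payments of finite variance lets some pair increase its joint utility. The same holds for shift-invariant payments under a flat prior. It suffices that one agent works less and partly copies another.

We then determine how small the gain can be made when work is allocated efficiently and each payment has standard deviation at most $\sigma$. If the agents are able to exceed the requested precision, the smallest gain is $\Theta(1/\ln\sigma)$, both against pairs and against all proper coalitions. If four or more agents work at a known maximum precision under a flat prior, it is $\Theta(1/\sigma)$ against pairs and $\Theta(1/\ln\sigma)$ against larger proper coalitions. Finally, for three or more agents with conditionally i.i.d., noisy and informative binary signals, we show that pairs can be deterred if and only if the signals do not follow a Pólya urn law.

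**Key words:** Multiagent Systems, Scoring Rules, Peer Prediction, Collusion, Mechanism Design

## 1. Introduction

Sensor networks, forecasting services and data markets pay self-interested agents for estimates that are costly to produce. The buyer, or *centre*, often never learns the true value. It must then reward effort by comparing reports, as in peer prediction (Miller et al., 2005).

Papakonstantinou et al. (2011) studied this problem for Gaussian estimates and private costs. Their third mechanism selects agents by auction and scores each against the fused reports of the others. They showed that losing access to the outcome leaves expected payments unchanged, and found that it raises their variance. Their first open question concerns collusion among the selected agents.

An example shows the difficulty. Three agents of equal precision report $r_1,r_2,r_3$. Agent 1 receives

$$P_1=K-A\left(r_1-\tfrac{r_2+r_3}{2}\right)^2-B(r_2-r_3)^2,$$

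and the others are paid symmetrically. Effort requires $A>0$. Agent 1 cannot affect the last term, so the centre is free to choose $B$ to discourage collusion. Writing $u=(r_1+r_2)/2-r_3$ and $d=(r_1-r_2)/2$, we have

$$P_1+P_2=2K-(A/2+2B)u^2-(9A/2+2B)d^2.$$

Agents 1 and 2 control $d$ completely, so honesty can be optimal for them only if $B=-9A/4$. But then they receive $2K+4Au^2$, and are paid for being wrong.

One might hope to escape by hiring more agents, using non-quadratic scores or treating agents asymmetrically. We prove that none of these removes the problem. Our contributions are as follows:

- We show that in the Gaussian model every incentive compatible self-verifying mechanism of finite variance can be exploited by a pair (Theorem 1). Under a flat prior, payments are taken to be shift-invariant.

- We determine the smallest possible gain from collusion when each of $N$ payments has standard deviation at most $\sigma$ (Theorems 1–5). The rates below hold as $\sigma\to\infty$, for a fixed model with efficiently allocated work. Two new mechanisms attain them.

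| Setting | Pairs | Coalitions of up to $k$, $3\le k<N$ |
|---|---|---|
| Agents can exceed the requested precision, $N\ge3$ | $\Theta(1/\ln\sigma)$ | $\Theta(1/\ln\sigma)$ |
| Agents are at a known maximum precision, flat prior, $N\ge4$ | $\Theta(1/\sigma)$ | $\Theta(1/\ln\sigma)$ |

- We show that for discrete signals with a Dirichlet prior, some pair gains more than the cost of an observation under every incentive compatible mechanism (Theorem 6). In the binary model of Section 7, with $N\ge3$, the signal laws arising from such priors are the only ones for which pairs cannot be deterred (Theorem 7).

Section 2 states the problem and Section 3 derives the identity behind the Gaussian lower bounds. Section 4 proves the impossibility result. Sections 5 and 6 present the mechanisms, and Section 7 treats discrete signals. Section 8 discusses related work and Section 9 concludes.

## 2. The Elicitation Problem with Collusion

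There is an unknown value $x_0$, and there are $N\ge2$ risk-neutral agents. Agent $i$ can choose a precision $\theta\in[0,\theta_i^c]$, pay $c_i(\theta)$ and observe $x_i\sim\mathcal N(x_0,1/\theta)$. Errors are independent of each other and of $x_0$. Each $c_i$ is convex, non-decreasing and differentiable, with $c_i(0)=0$.

The centre wants agent $i$ to work at precision $\theta_i>0$, where $c_i'(\theta_i)>0$. An agent is *honest* if it does so and reports $r_i=x_i$. We write $v_i=1/\theta_i$ and $\Theta_S=\sum_{i\in S}\theta_i$. The total precision is $\Theta$, and $\Theta_{-S}=\Theta-\Theta_S$. To *fuse* estimates is to take their precision-weighted mean.

The prior on $x_0$ is $\mathcal N(0,1/\tau)$. We also allow the flat prior $\tau=0$, which is the case treated by Papakonstantinou et al. In that case payments depend only on differences between reports, and strategies commute with a common shift of the observations. Expectations can then be computed either at $x_0=0$ or from the flat-prior posterior.

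A *self-verifying mechanism* is a list of payment functions $P_i(r_1,\dots,r_N)$. It is *incentive compatible* if honesty is a Bayes–Nash equilibrium. Its *risk* is the largest standard deviation of any $P_i$ under honest play.

A coalition $S$ chooses its members' precisions, pools their observations and chooses their reports, while the other agents remain honest. It may use any randomised strategy whose expected payoff is defined. Its *gain* is the resulting increase in the expected value of $P_S=\sum_{i\in S}P_i$ less its costs. We define

$$\varepsilon_k(\sigma)=\inf_{\substack{\text{incentive compatible mechanisms}\\ \text{of risk at most }\sigma}}\ \ \sup_{\substack{\text{deviations by}\\ \text{at most }k\text{ agents}}}\text{gain}.$$

Some results use one of the following conditions.

- **Efficiency.** There is a price $p>0$ such that each $\theta_i$ maximises $p\theta-c_i(\theta)$ on $[0,\theta_i^c]$. The precision $\Theta$ is then produced at least cost by these agents.
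- **Headroom.** Each agent could exceed its requested precision: $\theta_i<\theta_i^c$.

Our lower bounds allow the centre to know all costs, and impose no budget or liability constraint. They also cover protocols with richer messages, several rounds or randomisation, provided that estimates can be produced and exchanged before play. For such a protocol, let $P_i(r)$ be the expected payment when each agent $j$ follows its equilibrium strategy as though it had observed $r_j$. This averaging does not increase the risk, and all our deviations remain available.

Throughout, $b,b_0,b_1$ and $C$ denote positive constants that depend on the model, including $N$, but not on the mechanism or on $\sigma$. The value of $C$ may change between occurrences.

## 3. Payments as Functions of the Covariance

### 3.1. Background

Honest reports are distributed as $\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\operatorname{diag}(v)+\tau^{-1}\mathbf 1\mathbf 1^\top$. When $\tau=0$ we set $x_0=0$ and omit the second term.

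The likelihood ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\Sigma_0)$ is differentiable in $L^2$ at $\Sigma_0$. For a mechanism of finite risk we can therefore define a linear functional on symmetric matrices by

$$D_i(B)=\frac{d}{ds}\Big|_{s=0}\ \mathbb E_{r\sim\mathcal N(0,\Sigma_0+sB)}\,P_i(r).$$

We put $D_S=\sum_{i\in S}D_i$. With $e_i$ the unit vectors, let $E_i=e_ie_i^\top$ and $E_{ij}=e_ie_j^\top+e_je_i^\top$ for $i\neq j$. Adding $y\mathbf 1^\top+\mathbf 1y^\top$ to a covariance matrix does not change the law of the differences between reports. Hence, when $\tau=0$,

$$D_i(y\mathbf 1^\top+\mathbf 1y^\top)=0\quad\text{for every }y\in\mathbb R^N.\tag{1}$$

We also use Mehler's formula (see Janson, 1997). Relative to two independent standard normal variables, a standard normal pair with correlation $\rho$ has density

$$\sum_{m\ge0}\rho^mH_m(z_1)H_m(z_2).\tag{2}$$

Here the $H_m$ are the orthonormal Hermite polynomials, and the series converges in $L^2$ for $|\rho|<1$.

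### 3.2. Eliciting Effort Rewards Correlated Errors

**Lemma 1.** *In an incentive compatible mechanism of finite risk, the numbers $m_i=-D_i(E_i)$ satisfy*

$$m_i\ge\theta_i^2c_i'(\theta_i)>0\qquad\text{and}\qquad\sum_{j\ne i}D_i(E_{ij})=2(1+\tau v_i)m_i.$$

*Consequently,*

$$\sum_{i<j}D_{\{i,j\}}(E_{ij})>0.\tag{3}$$

*Proof.* Agent $i$ can raise its variance to $v_i+s$ and report what it observes. The derivative of its utility at $s=0$ is $D_i(E_i)+\theta_i^2c_i'(\theta_i)$, which cannot be positive. This proves the inequality.

Let $B_i=2(1+\tau v_i)E_i+\sum_{j\ne i}E_{ij}$. The identity says that $D_i(B_i)=0$. If $\tau=0$, this is (1) with $y=e_i$. If $\tau>0$, the agent can report $(1+s)x_i$, which changes the covariance by $sB_i/\tau+O(s^2)$. Since $s$ may have either sign, optimality gives $D_i(B_i)=0$.

Summing the identity over $i$ gives (3). $\square$

## 4. An Impossibility Result for Pairs

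By (3), some pair is paid more when its errors become correlated. We now show that correlated errors are also cheaper to produce.

### 4.1. The Deviation

We say that agent $j$ *copies agent $i$ at level $t$* if it acts as follows. Agent $i$ works and reports honestly, and shows $x_i$ to $j$. With $\lambda=t\theta_i$, agent $j$ produces an estimate $x_j'$ of precision

$$\theta_j(t)=\frac{(1-\lambda)^2}{v_j-\lambda^2v_i}$$

and reports $\lambda x_i+(1-\lambda)x_j'$.

**Lemma 2.** *For all sufficiently small $t>0$, copying is feasible, gives the reports covariance $\Sigma_0+tE_{ij}$, and saves at least $b_0t$ in costs.*

*Proof.* The error in $j$'s report has variance $\lambda^2v_i+(1-\lambda)^2/\theta_j(t)=v_j$. Its covariance with $i$'s error is $\lambda v_i=t$. Finally, $\theta_j(t)=\theta_j-2\theta_i\theta_jt+O(t^2)$ and $c_j'(\theta_j)>0$. $\square$

### 4.2. Economic Consequences of the Deviation

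**Theorem 1.** *For every $N\ge2$ and $\tau\ge0$, every incentive compatible self-verifying mechanism of finite risk lets some pair gain strictly by copying. Moreover, $\varepsilon_2(\sigma)\ge b/\sigma$ for all $\sigma\ge1$.*

*Proof.* Let the risk be at most $\sigma$, where $\sigma\ge1$. By (3) there is a pair $S=\{i,j\}$ with $D_S(E_{ij})\ge0$. Copying at level $t$ gives its standardised errors $z_i,z_j$ correlation $\rho=t\sqrt{\theta_i\theta_j}$.

Expand the pair's expected payment using (2). The term $m=0$ is the honest payment, and the term $m=1$ is $tD_S(E_{ij})\ge0$. The rest of the series has mean zero and $L^2$ norm $\rho^2/\sqrt{1-\rho^2}$, while $P_S$ has standard deviation at most $2\sigma$.

By Cauchy–Schwarz and Lemma 2, the gain is at least $b_0t-C\sigma t^2$ for small $t$. Take $t=b_1/\sigma$ with $b_1$ sufficiently small. $\square$

At a fixed level of risk, a large crowd offers no protection.

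**Corollary 1.** *Suppose all requested precisions equal $\theta$, and let $c=\min_ic_i(\theta)$. In an incentive compatible mechanism of risk at most $\sigma$, for every $\rho\in(0,1)$, the gain available to a pair, averaged over all pairs, is at least*

$$\frac{2c\rho}{1+\rho}-\frac{2\sigma\rho^2}{\sqrt{(N-1)(1-\rho^2)}}.$$

*Thus if $\sigma=o(c\sqrt N)$, the average pair can gain $(1-o(1))c$.*

*Proof.* Here $\lambda=\rho$, and the copier works at precision $\theta(1-\rho)/(1+\rho)$. By convexity it saves at least $2c\rho/(1+\rho)$. The terms $m=1$ have a positive sum over all pairs, by (3).

For fixed $i$, the functions $H_m(z_i)H_m(z_j)$ with $j\ne i$ and $m\ge2$ are orthonormal and have mean zero. Summed over the pairs containing $i$, these terms change $i$'s payment by at most $\sigma\rho^2\sqrt{(N-1)/(1-\rho^2)}$ in absolute value. Sum over $i$ and divide by $N(N-1)/2$. For the last claim, let $\rho\to1$ sufficiently slowly. $\square$

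### 4.3. Analysis of the Payment Variance

With headroom, a much stronger bound holds. Put $T=16\ln\sigma$. Let $\zeta=(w,z)$ be standard normal in $\mathbb R^2$ and let $R=|\zeta|^2$, which is exponential with mean 2. For any square-integrable $\varphi$, Cauchy–Schwarz gives

$$\mathbb E\big[|\varphi|e^{R/8};\,R>T\big]\le\sqrt2\,\|\varphi\|_2\,\sigma^{-2}.\tag{4}$$

The next lemma says that a coalition's payment can barely depend on the disagreement between two of its members.

**Lemma 3.** *Let the risk be at most $\sigma$, where $\sigma\ge2$. Suppose a coalition $S$ of at most three agents, including $j$ and $l$, can gain at most $\varepsilon\le1$. Under honest play, put $z=(x_j-x_l)/\sqrt{v_j+v_l}$ and $g(z)=\mathbb E[P_S\mid z]-\mathbb EP_S$. Then*

$$0\le\mathbb E[(\varepsilon-g)z^2]\le\Lambda,\qquad\text{where }\Lambda=16\varepsilon\ln\sigma+15/\sigma.$$

*Proof.* The variable $z$ is independent of the fused estimate of $j$ and $l$, jointly with $x_0$ and all other estimates. At no cost, these two agents can keep their fused estimate and redraw $z$ from its law conditioned on any set of positive probability. Hence $g\le\varepsilon$ almost everywhere, which gives the first inequality.

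For the second, adjoin an independent standard normal $w$. The event $R\le T$ contributes at most $T\,\mathbb E(\varepsilon-g)=T\varepsilon$. On its complement, use $z^2\le3e^{R/8}$, the bound $\|\varepsilon-g\|_2\le3.5\sigma$, and (4). $\square$

**Theorem 2.** *With headroom, for every $N\ge2$ and $\tau\ge0$, we have $\varepsilon_2(\sigma)\ge b/\ln\sigma$ for all sufficiently large $\sigma$.*

*Proof.* Consider an incentive compatible mechanism of risk at most $\sigma$ in which no pair gains more than $\varepsilon$. We may assume $\varepsilon\le1/\ln\sigma$, so that $\Lambda\le C$. By (3), fix $S=\{i,j\}$ with $D_S(E_{ij})\ge0$.

*Step 1: simulating honest play.* Fix feasible precisions for the pair with total $\Theta^+>\Theta_S$. Let $K$ be their extra cost and $Y$ the resulting fused estimate. The matrix $\Gamma=\operatorname{diag}(v_i,v_j)-\mathbf 1\mathbf 1^\top/\Theta^+$ is positive definite. If the pair draws $\eta\sim\mathcal N(0,\Gamma)$ and reports $Y\mathbf 1+\eta$, the reports have exactly their honest law.

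Let $w$ and $z$ be the standardisations of $\theta_i\eta_i+\theta_j\eta_j$ and $\eta_i-\eta_j$. They are uncorrelated, and hence independent. Define

$$G(w,z)=\mathbb E[P_S\mid w,z]-\mathbb EP_S.$$

The pair can condition $\eta$ on any set of positive probability, so

$$\varphi:=K+\varepsilon-G\ge0\quad\text{almost everywhere}.\tag{5}$$

We have $\mathbb E\varphi=K+\varepsilon\le C$ and $\|\varphi\|_2\le C\sigma$. Since $\mathbb E[G\mid z]=g(z)$, Lemma 3 gives $\mathbb E[\varphi z^2]\le K+\Lambda\le C$.

*Step 2: bounding $\mathbb E[\varphi w^2]$.* Copying at level $t$ gives the same law of reports as drawing $\eta$ with its off-diagonal covariance increased by $t$. Then $\zeta=(w,z)$ has covariance $I+tF$, for a fixed symmetric matrix $F$. Here $F_{11}>0$, because the variance of $\theta_i\eta_i+\theta_j\eta_j$ rises by $2t\theta_i\theta_j$. The likelihood ratio is

$$L_t=\det(I+tF)^{-1/2}\exp\left(\tfrac12\zeta^\top\big(I-(I+tF)^{-1}\big)\zeta\right).$$

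The pair's expected payment changes by $\psi(t)=\mathbb E[GL_t]=-\mathbb E[\varphi(L_t-1)]$. Let $\ell=\frac12(\zeta^\top F\zeta-\operatorname{tr}F)$ be the derivative of $L_t$ at zero. Then

$$-\mathbb E[\varphi\ell]=\psi'(0)=D_S(E_{ij})\ge0.$$

Expanding $\ell$, and using $\varphi\ge0$ and Cauchy–Schwarz, we get

$$F_{11}\mathbb E[\varphi w^2]\le|\operatorname{tr}F|\,\mathbb E\varphi+|F_{22}|\,\mathbb E[\varphi z^2]+2|F_{12}|\sqrt{\mathbb E[\varphi w^2]\,\mathbb E[\varphi z^2]}.$$

By Step 1, this forces $\mathbb E[\varphi w^2]\le C$. Therefore $\mathbb E[\varphi(1+R)]\le C$.

*Step 3: copying at a level of order $1/T$.* For small $t$, Taylor's theorem gives

$$|L_t-1-t\ell|\le Ct^2(1+R^2)e^{CtR}.$$

Let $t\le1/T$, with $\sigma$ large. The right-hand side is at most $Ct^2T(1+R)$ when $R\le T$, and at most $Ct^2e^{R/8}$ when $R>T$. Step 2 and (4) now give

$$\psi(t)\ge t\psi'(0)-Ct^2T\ge-Ct^2T.$$

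By Lemma 2, $\varepsilon\ge b_0t-Ct^2T$. Taking $t=b_1/T$ with $b_1$ sufficiently small gives $\varepsilon\ge b/\ln\sigma$. $\square$

### 4.4. Discussion

Copying needs only one message, and either member of the pair can be the copier. If precisions are equal and the mechanism is anonymous, Lemma 1 gives $D_i(E_{ij})>0$ for all $i\ne j$. Both members then gain from slight copying, so no side payment is needed.

Headroom enters Theorem 2 only through (5). In Papakonstantinou et al. (2011), agents work at their maximum precision, but they report that maximum themselves. Suppose that honest agents earn $p$ per unit of precision, and that the gain must also be at most $\varepsilon$ for a pair with larger maxima, totalling $\Theta^+$. That pair can announce $\theta_i$ and $\theta_j$. This gives (5) with $K=p(\Theta^+-\Theta_S)$, so the theorem applies there too.

The impossibility is caused by the missing outcome. Suppose that $x_0$ is observed, $\tau=0$ and the allocation is efficient, and pay agent $i$

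$$p\theta_i\Big(2-(r_i-x_0)\sum_j\theta_j(r_j-x_0)\Big).$$

A coalition $S$ with true total precision $\Theta'$ expects at most $p(2\Theta_S-\Theta_S^2/\Theta')\le p\Theta'$, with equality when it is honest. No coalition can then gain.

## 5. A Mechanism for Dealing with Every Proper Coalition

We now match Theorem 2. The centre tests each group against the fused estimate of everyone else. As in Mirrlees (1999), the incentives come from large penalties for rare discrepancies. Honest agents expect to lose very little to these penalties, so colluders gain very little by avoiding them.

### 5.1. The Mechanism

Assume efficiency, with price $p$. Fix $k\le N-1$ and $\gamma>0$. A *group* is a non-empty set of at most $k$ agents. Each agent belongs to $n=\sum_{m=0}^{k-1}\binom{N-1}{m}$ groups.

---

**Mechanism 1**

1. For each group $A$, the centre sets
$$V_A=\frac1{\tau+\Theta_A},\qquad s_A^2=V_A+\frac1{\Theta_{-A}},\qquad w_A=\frac{2p\,s_A^2}{n\gamma^2V_A^2}.$$
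2. On receiving the reports, it computes
$$Z_A=\frac1{s_A}\Big(V_A\sum_{j\in A}\theta_jr_j-\frac1{\Theta_{-A}}\sum_{j\notin A}\theta_jr_j\Big),\qquad Q_A=e^{-\gamma^2/2}\cosh(\gamma Z_A).$$
3. It pays agent $i$
$$P_i=p\theta_i-\sum_{A\ni i}w_A(Q_A-1).$$

---

When $\tau=0$, these payments depend only on differences between reports.

### 5.2. Economic Properties of the Mechanism

We first bound the expected penalties, conditioning throughout on the precisions that the deviating agents choose.

**Lemma 4.** *Suppose $S\subseteq A$ works at total precision $\Theta'$, and all agents outside $S$ are honest. Put*

$$\Delta=\frac{(\tau+\Theta_S)^2}{\tau+\Theta'}-(\tau+\Theta_S).$$

*Then $\Delta\ge\Theta_S-\Theta'$ and $\mathbb EQ_A\ge\exp\big(p\Delta/(nw_A)\big)$. Under honest play, $Z_A$ is standard normal.*

*Proof.* The first claim follows from $\Delta-(\Theta_S-\Theta')=(\Theta_S-\Theta')^2/(\tau+\Theta')$. For the others, write

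$$s_AZ_A=V_A\sum_{j\in S}\theta_jr_j-V_A(\tau+\Theta_S)x_0+\xi.$$

The term $\xi$ collects the honest agents' errors. It is centred normal with variance $V_A^2(\Theta_A-\Theta_S)+1/\Theta_{-A}$, and is independent of $x_0$ and of the coalition's information.

Given that information, $x_0$ is normal with variance $1/(\tau+\Theta')$. So $Z_A$ is conditionally normal with some mean $\mu$ and variance $1+V_A^2\Delta/s_A^2$. Under honest play, $\mu=\Delta=0$. In general the conditional expectation of $Q_A$ is

$$\cosh(\gamma\mu)\exp\left(\frac{\gamma^2V_A^2\Delta}{2s_A^2}\right)\ge\exp\left(\frac{p\Delta}{nw_A}\right).\qquad\square$$

**Theorem 3.** *Assume efficiency, and let $\tau\ge0$ and $k\le N-1$. Put $a=2p\max_As_A^2/V_A^2$. Mechanism 1 is incentive compatible, pays an honest agent $p\theta_i$ in expectation, and is individually rational in expectation. Its risk is at most $ae^{\gamma^2/2}/\gamma^2$, and no coalition of at most $k$ agents gains more than $a(k+\ln n)/\gamma^2$.*

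*Proof.* Under honest play, $\mathbb EQ_A=1$ and $\mathbb EQ_A^2=\cosh(\gamma^2)\le e^{\gamma^2}$. Since $w_A\le a/(n\gamma^2)$, the claims on expected payment and risk follow. Efficiency gives $p\theta_i-c_i(\theta_i)\ge0$.

Suppose agent $i$ deviates alone, working at precision $\theta'$. Apply Lemma 4 and $e^y-1\ge y$ to each of its $n$ groups. This gives $\mathbb EP_i\le p\theta_i-p\Delta\le p\theta'$. By efficiency, honesty is optimal.

Now let a group $S$ deviate. Use $Q_A\ge0$ for $A\ne S$, and Lemma 4 for $A=S$. With $y=p\Delta/(nw_S)$,

$$\mathbb EP_S\le p\Theta_S+\frac{ka}{\gamma^2}-w_Se^y\le p\Theta'+\frac{ka}{\gamma^2}+w_S(ny-e^y).$$

Since $ny-e^y\le n\ln n$, this is at most $p\Theta'+a(k+\ln n)/\gamma^2$. By efficiency, $p\Theta'$ less the coalition's costs is at most its honest utility. $\square$

**Corollary 2.** *With efficiency and headroom, $\varepsilon_k(\sigma)=\Theta(1/\ln\sigma)$ for every $\tau\ge0$ and $2\le k\le N-1$.*

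*Proof.* For the upper bound, take $\gamma^2=2\ln\sigma$. The risk is then at most $\sigma$ once $2\ln\sigma\ge a$. Theorem 2 gives the lower bound. $\square$

### 5.3. Discussion

Under these conditions, holding the gain to $\varepsilon$ requires risk $e^{\Theta(1/\varepsilon)}$, whether the centre fears two colluders or $N-1$.

Mechanism 1 uses the price $p$ but not the cost functions. With linear costs, $p$ can be the lowest losing bid in the first stage of Papakonstantinou et al., and honest agents then expect the same payments as they do there. The agents can also announce the $\theta_i$ themselves. The bound on $\mathbb EP_S-p\Theta'$ holds for false announcements, with $a$ evaluated at the announced values. It is therefore uniform if announcements are confined to a compact interval of positive numbers.

## 6. A Mechanism for Agents at a Known Maximum Precision

Suppose now that the centre knows each $\theta_i^c$ and requests $\theta_i=\theta_i^c$. In this section $\tau=0$ and $N\ge4$. We show that pairs become much cheaper to restrain, while triples do not.

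### 6.1. The Mechanism

We build each payment from a polynomial in $h\in\mathbb R^N$. The *$S$-restriction* of a polynomial is obtained by setting $h_l=0$ for all $l\notin S$. Start from the fusion score

$$f_i^0(h)=p\theta_i^2\Big(h_i-\sum_{l\ne i}\frac{\theta_lh_l}{\Theta_{-i}}\Big)^2.$$

Let $\kappa_{ij}=\theta_i/\Theta_{-i}+\theta_j/\Theta_{-j}$. The coefficient of $h_ih_j$ in $f_i^0+f_j^0$ is $-2p\kappa_{ij}\theta_i\theta_j$. For $M>0$, we want the pair to face the penalty

$$\Phi_{ij}=Ms^4-p\kappa_{ij}s^2,\qquad s=\theta_ih_i+\theta_jh_j,$$

which has the same $h_ih_j$ coefficient.

Subtract the $\{i,j\}$-restriction of $f_i^0+f_j^0$ from $\Phi_{ij}$. Every remaining monomial is divisible by $h_i^2$ or $h_j^2$. The difference can therefore be written as

$$h_j^2\,u_{ij}(h_i,h_j)+h_i^2\,u_{ji}(h_j,h_i),$$

where the coefficients of the polynomials $u_{ij}$ are affine in $M$.

Finally, let $W=\exp(-\frac12\sum_lv_l\partial_l^2)$. This is the Wick operator (see Janson, 1997), and its series terminates on polynomials.

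---

**Mechanism 2**

1. For each ordered pair $(i,j)$, the centre fixes two distinct reference agents $j',j''\notin\{i,j\}$.
2. It forms
$$f_i(h)=f_i^0(h)+\sum_{j\ne i}(h_j-h_{j'})(h_j-h_{j''})\,u_{ij}(h_i-h_{j'},\,h_j-h_{j'}).$$
3. It pays agent $i$ the amount $P_i=p\theta_i-(Wf_i)(r)$.

---

Each $f_i$ is shift-invariant, and hence so is each payment.

### 6.2. Economic Properties of the Mechanism

**Theorem 4.** *Assume efficiency, $\tau=0$, $N\ge4$ and $\theta_i=\theta_i^c$ for all $i$. Mechanism 2 is incentive compatible and pays an honest agent $p\theta_i$ in expectation. Its risk is at most $C(1+M)$, and the pair $\{i,j\}$ gains at most $p^2(1+\kappa_{ij})^2/(4M)$. Consequently, $\varepsilon_2(\sigma)=\Theta(1/\sigma)$.*

*Proof.* The factor $(h_j-h_{j'})(h_j-h_{j''})$ has $\{i,j\}$-restriction $h_j^2$, and its $\{i,l\}$-restriction is zero for $l\ne j$. Hence the $\{i\}$-restriction of $f_i$ is $p\theta_i^2h_i^2$, and the $\{i,j\}$-restriction of $f_i+f_j$ is $\Phi_{ij}$.

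Set $x_0=0$. Let $S$ deviate, with total precision $\Theta'\le\Theta_S$ and fused estimate $Y$. Because strategies commute with shifts, its reports are $Y+\eta_j$, where $\eta$ depends only on its randomisation and on differences between its observations. Thus $\eta$ is independent of $Y$, and we condition on it.

The report vector is then Gaussian, with mean $\eta$ supported on $S$. Its covariance is $\operatorname{diag}(v)+B$, where $\mathbf 1_S$ is the indicator vector of $S$ and

$$B=\mathbf 1_S\mathbf 1_S^\top/\Theta'-\sum_{j\in S}v_jE_j.$$

The expectation of a polynomial $f$ under $\mathcal N(\eta,\Sigma)$ is $[\exp(\frac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_l)f](\eta)$. Therefore

$$\mathbb E(Wf)(r)=\Big[\exp\Big(\tfrac12\sum_{j,l\in S}B_{jl}\partial_j\partial_l\Big)f\Big](\eta),\tag{6}$$

which depends only on the $S$-restriction of $f$.

For a single agent working at precision $\theta'$, equation (6) gives

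$$\mathbb EP_i=p\theta_i-p\theta_i^2\left(\eta_i^2+1/\theta'-v_i\right)\le p\theta',$$

with equality under honesty. Efficiency then gives incentive compatibility.

For a pair, the operator in (6) acts on functions of $s$ as $\exp(\frac12\Delta\partial_s^2)$, where

$$\Delta=\Theta_S^2/\Theta'-\Theta_S\ge\Theta_S-\Theta'\ge0.$$

Because $\Delta\ge0$, it averages $\Phi_{ij}$ over a normal variable $s$ of variance $\Delta$. Put $y=\mathbb Es^2\ge\Delta$. Then $\mathbb Es^4\ge y^2$, so

$$\mathbb EP_S\le p\Theta_S+p\kappa_{ij}y-My^2\le p\Theta'+p(1+\kappa_{ij})y-My^2.$$

Maximising over $y$ and using efficiency gives the bound on the gain.

The coefficients of $P_i$ are affine in $M$, which bounds the risk. Taking $M$ proportional to $\sigma$ gives $\varepsilon_2(\sigma)=O(1/\sigma)$, and Theorem 1 gives the matching lower bound. $\square$

### 6.3. Analysis of Larger Coalitions

Mechanism 2 makes an agent's payment depend on disagreements among other agents. A coalition of three can exploit any such dependence.

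**Theorem 5.** *Let $\tau=0$ and $N\ge4$. With or without headroom, $\varepsilon_3(\sigma)\ge b/\ln\sigma$ for all sufficiently large $\sigma$. Under efficiency, $\varepsilon_k(\sigma)=\Theta(1/\ln\sigma)$ for $3\le k\le N-1$.*

*Proof.* Consider an incentive compatible mechanism of risk at most $\sigma$ in which coalitions of at most three gain at most $\varepsilon\le1$. Define

$$B_{jl}=\theta_j\theta_l(v_je_j-v_le_l)(v_je_j-v_le_l)^\top=\theta_lv_jE_j+\theta_jv_lE_l-E_{jl}.$$

Adding $sB_{jl}$ to the covariance changes only the variance of the variable $z$ in Lemma 3, raising it to $1+s(\theta_j+\theta_l)$. So for $j,l\in S$ and $|S|\le3$,

$$D_S(B_{jl})=\tfrac12(\theta_j+\theta_l)\,\mathbb E[g(z)(z^2-1)].$$

The last expectation equals $\varepsilon-\mathbb E[(\varepsilon-g)z^2]$, and so lies in $[\varepsilon-\Lambda,\varepsilon]$. Apply this to $S=\{j,l\}$ and to $S=\{i,j,l\}$. For distinct $i,j,l$ we obtain

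$$-D_{\{j,l\}}(B_{jl})\le\tfrac12(\theta_j+\theta_l)\Lambda,\qquad D_i(B_{jl})\le\tfrac12(\theta_j+\theta_l)\Lambda.\tag{7}$$

For a set $A$, summing over the pairs within it gives

$$U_A:=\sum_{\{j,l\}\subseteq A}B_{jl}=\Theta_A\sum_{j\in A}v_jE_j-\mathbf 1_A\mathbf 1_A^\top.$$

Write $U$ for this matrix when $A$ contains all agents, and $U_{-i}$ when it contains all but $i$. Modulo the matrices in (1), we have $\mathbf 1\mathbf 1^\top\equiv0$ and $\mathbf 1_{-i}\mathbf 1_{-i}^\top\equiv E_i$. Hence $U\equiv\Theta v_iE_i+(\Theta/\Theta_{-i})(U_{-i}+E_i)$, and

$$\sum_{l\ne i}B_{il}=U-U_{-i}\equiv\frac{\theta_i}{\Theta_{-i}}U_{-i}+\frac{\Theta^2}{\theta_i\Theta_{-i}}E_i.$$

Apply $D_i$ and sum over $i$:

$$\sum_i\frac{\Theta^2m_i}{\theta_i\Theta_{-i}}=\sum_i\frac{\theta_i}{\Theta_{-i}}D_i(U_{-i})-\sum_{j<l}D_{\{j,l\}}(B_{jl}).$$

By Lemma 1, the left side is at least $\Theta\sum_i\theta_ic_i'(\theta_i)$. By (7), the right side is at most $\frac12(N-2)\Theta\Lambda+\frac12(N-1)\Theta\Lambda$. Therefore

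$$16\varepsilon\ln\sigma+\frac{15}{\sigma}\ge\frac1N\sum_i\theta_ic_i'(\theta_i).$$

This proves the lower bound. Theorem 3 gives the upper bound. $\square$

## 7. Discrete Estimates

Papakonstantinou et al. also ask about discrete distributions. Suppose each agent can pay $c>0$ to observe a signal $x_i$ from a finite set, or can skip the observation. Honesty means observing and reporting the signal.

We call the signal law *Pólya* if it is exchangeable and, for some $\alpha>0$ and some distribution $\pi$,

$$\Pr(x_i=x\mid x_{-i})=\frac{\alpha\pi(x)+\#\{j\ne i:x_j=x\}}{\alpha+N-1}.\tag{8}$$

Signals drawn independently from an unknown distribution with a Dirichlet prior have such a law (Blackwell and MacQueen, 1973).

**Theorem 6.** *Under a Pólya law, in every incentive compatible self-verifying mechanism, some pair can gain at least $c+2\alpha c/(N-1)$.*

*Proof.* Let $\bar P_i$ be $i$'s honest expected payment. Let $\bar P_i^{\,\pi}$ be its expected payment when it reports an independent draw from $\pi$, and $\bar P_i^{\,j}$ its expected payment when it reports $x_j$. By (8),

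$$(\alpha+N-1)\bar P_i=\alpha\bar P_i^{\,\pi}+\sum_{j\ne i}\bar P_i^{\,j}.$$

Incentive compatibility gives $\bar P_i-\bar P_i^{\,\pi}\ge c$. Hence $\sum_{j\ne i}(\bar P_i^{\,j}-\bar P_i)\ge\alpha c$.

By exchangeability, the reports have the same law whether $i$ copies $j$ or $j$ copies $i$. A pair that observes once and reports twice therefore gains

$$c+(\bar P_i^{\,j}-\bar P_i)+(\bar P_j^{\,i}-\bar P_j).$$

Averaging over pairs gives the claim. $\square$

**Theorem 7.** *Let $N\ge3$, and let the signals be independent Bernoulli$(q)$ variables given $q$, where the prior on $q\in(0,1)$ is not a point mass. There is an incentive compatible self-verifying mechanism in which no pair can gain if and only if the signal law is not Pólya.*

*Proof.* Necessity is Theorem 6. For sufficiency, let $m=N-1$. Consider two linear functionals on polynomials $d$ of degree at most $m$:

$$\ell_1(d)=\operatorname{Cov}(d(q),q),\qquad\ell_2(d)=\mathbb E[q(1-q)d'(q)].$$

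Both are positive at $d(q)=q$. If $\ell_2=\alpha\ell_1$, then $\alpha>0$, and the moments $\mu_k=\mathbb Eq^k$ satisfy

$$\mu_{k+1}=\mu_k\,\frac{k+\alpha\mu_1}{k+\alpha}\qquad(1\le k\le m).$$

The first $N$ moments are then those of a Beta distribution, so the signal law is Pólya.

The functionals are therefore linearly independent, and we can choose $d$ with $\ell_1(d)>0>\ell_2(d)$. After adding a constant to $d$,

$$\mathbb E[d(q)\mid x_i=1]>0>\mathbb E[d(q)\mid x_i=0].\tag{9}$$

Let $h_0$ be a polynomial of degree at most $m$, chosen below, and put $h_1=h_0+d$. Pay an agent that reports $r$ the polynomial $h_r$, with each power $q^k$ replaced by the average product of $k$ distinct reports of the other agents. Against honest peers its expected payment given $q$ is $h_r(q)$. By (9), truthful reporting is strictly optimal.

If one peer's report is fixed at $r'$, the expected payment given $q$ becomes $h_r+(r'-q)h_r'/m$. Let $w_k(q)$ be a pair's total when it reports $k$ ones. Then

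$$\delta_1:=w_1-w_0=d+\frac{h_0'-qd'}{m},\qquad\delta_2:=w_2-w_1=\delta_1+\frac{2d'}{m}.$$

Let $\mathbb E_k$ denote the posterior expectation after the pair observes $k$ ones, and put $q_k=\mathbb E_kq$. Then $q_0<q_1<q_2$. Also $\beta:=-\mathbb E_1d'/m$ is positive, because $\ell_2(d)<0$.

The polynomial $d-qd'/m$ has degree at most $m-1$, and $m\ge2$. For any $L$ we can therefore choose $h_0$ so that

$$\delta_1=L(q-q_1)+\beta.$$

This gives $\mathbb E_1\delta_1=\beta>0$ and $\mathbb E_1\delta_2=-\beta<0$. For large $L$, both $\delta_1$ and $\delta_2$ have negative expectation under $\mathbb E_0$ and positive expectation under $\mathbb E_2$. So the pair strictly prefers to report its true number of ones.

Finally, an agent or pair has finitely many deterministic strategies. Any that skips an observation misreports its count with positive probability, and so loses a positive amount of expected payment. Scale the payments until every such loss exceeds $2c$. $\square$

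## 8. Related Work

Our Gaussian model, the fusion score and the use of payment variance as a criterion come from Papakonstantinou et al. (2011), who take the term *self-verifying* from Goel et al. (2009). Later work on buying unverifiable estimates includes Cai et al. (2015) and Chen et al. (2025). The latter show that no non-trivial dominant-strategy mechanism exists for normal mean estimation. Song et al. (2026) study Gaussian peer scoring and observe that a partial coalition is penalised for adding a common bias. The incentive guarantees in these papers concern unilateral deviations.

The closest work on collusion is by Jurca and Faltings (2007, 2009). For binary signals and transferable utility, they use proper scoring rules to make honesty optimal for a partial coalition of a given size. We ask the same payments to discipline both individuals and pairs, and Theorem 7 says exactly when this is possible in our binary model.

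Han et al. (2025) find the coalition sizes that the peer prediction mechanism tolerates when colluders do not share signals. Zhao et al. (2024) obtain collusion resistance for discrete verification games, and leave open the design of mechanisms against colluders who update on pooled observations. Gao et al. (2016) study equilibria in which all agents coordinate on a cheap signal. Our impossibility theorem needs only two colluders among honest agents.

When the outcome is observed, Chun and Shachter (2011) show that forecasters paid by proper scoring rules can profit by coordinating their reports. Neyman and Roughgarden (2022) construct contracts that exclude risk-free profits of this kind. Side contracts among agents are also a classical subject in economics (Holmström and Milgrom, 1990; Laffont and Martimort, 2000).

Several of our tools are borrowed. Rare, large penalties are due to Mirrlees (1999). The product of differences against two references in Mechanism 2 goes back to Grubbs (1948). Proving impossibility through a mixture of deviations that reproduces honest play, as in Theorem 6, is a familiar method in contract theory (Rahman, 2012).

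## 9. Conclusions and Future Work

In the Gaussian model, a self-verifying mechanism of finite variance that rewards effort must reward some pair for correlating its errors. Since copying creates that correlation and saves effort, the mechanism cannot be collusion-proof. With efficiently allocated work, the gain of every proper coalition can be made arbitrarily small. If agents have headroom, this requires a variance exponential in the reciprocal of the gain.

Several questions remain. Our rates are tight for a fixed model, but we have not determined their dependence on $N$. We measure the colluders' profit, and do not claim that their most profitable deviation always damages the centre's fused estimate. Our Gaussian mechanisms allow unbounded penalties, and do not address bid rigging in the auction that selects the agents. Finally, Theorem 7 suggests asking which continuous non-Gaussian models permit exact resistance to pairs.
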